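\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{center}
{\large\bf The MTLL of the Bootstrap Particle Phase Tracker}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study how long the bootstrap particle filter stays locked on a Brownian phase when the phase noise and the measurement noise have a small amplitude $\eps$. The filter has $N$ particles and resamples multinomially at every time step $\Delta$. Let $N\to\infty$ with $\log N=o(\eps^{-2})$. We prove that for all steps with $\eps^2\log(N/\eps)\ll\Delta\le1$, the logarithm of the mean time to lose lock is at most
\[
(C_*+o(1))\,\eps^{-4/3}(\log N)^{1/3},\qquad C_*=2\int_0^\pi(6\sin t)^{1/3}dt\approx9.40 .
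\]
A suitable step attains this order. It also attains the constant if $\log N\le\eps^{-b}$ with $b<1/2$. The corresponding value for the phase locked loop, $2\eps^{-2}$, is of larger order.
\end{abstract}

\section{Introduction}

Optimal nonlinear filters, whether they compute the conditional mean or the trajectory of minimum noise energy (MNE) \cite{Mortensen}, are in general infinite-dimensional and have to be approximated. Linearization gives the extended Kalman filter, which for phase estimation is the phase locked loop (PLL). Simulation gives the bootstrap particle filter \cite{GSS}, which converges to the optimal filter as the number $N$ of particles grows. Under stability assumptions the convergence is uniform in time, or in time average \cite{DG}, \cite{vH}. Gerber \cite{Gerber} and Del Moral and Gerber \cite{DMG} studied the largest error over a long horizon. Under their assumptions $N$ has to grow like the logarithm of the horizon. These results concern a fixed model, and their constants depend on it.

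A phase tracker is judged above all by its mean time to lose lock (MTLL). For the PLL this is a classical exit problem \cite{Viterbi}, \cite{BS}, and in the model below the logarithm of the MTLL is asymptotic to $2/\eps^2$. The MNE smoother was treated in \cite{EBS}. Particle trackers were compared with the PLL in \cite{ABM}, and their MTLL was examined in \cite{FB}. Fischler and Schuss \cite{FS} argued that the MNE filter maximizes the MTLL for small noise. They pointed to a large gap between that filter and the particle filter, and left adequate approximations as a subject for further study. We know of no rigorous asymptotic formula for the MTLL of a particle filter. How long, then, do $N$ particles hold lock?

The question is related to a problem in population genetics. Particles are never steered toward the signal. They reach it by random motion and selection, as a population climbs a fitness gradient. The speed of such a population was predicted to grow like $(\log N)^{1/3}$ by cutting off its density at the level $1/N$ \cite{TLK}, \cite{CKL}; see also \cite{BD}, \cite{NH}. Rigorous results for related models are given in \cite{Sch}, \cite{CM}, \cite{RS}. This prediction suggests that a cloud with phase error $e$ pursues the signal at the speed $(6\eps^2\log N\,\sin e)^{1/3}$, like a loop with a cube-root detector and a vanishing gain. The typical speed does not determine the MTLL, however. Before it loses lock the filter goes through very rare measurements and very rare resampling outcomes, which can slow the cloud or split it.

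In this paper we find the small noise law of the MTLL for a Brownian phase. We assume $N\to\infty$, $\log N=o(\eps^{-2})$, and a time step $\eps^2\log(N/\eps)\ll\Delta\le1$. The largest attainable logarithm of the MTLL is then of order $\eps^{-4/3}(\log N)^{1/3}$, and we find the constant when $\log N\le\eps^{-b}$, $b<1/2$. Thus, for these steps, every subexponential number of particles falls short of the PLL in the order of the exponent. Unlike the weight collapse of \cite{BLB}, this happens in dimension one. We also prove that splitting can defeat the speed prediction. At the step $\Delta=\eps^{2/3}$, and for $\log N\le\eps^{-1/3}$, the order of the exponent stops growing once $\log N$ passes $\log^{3/2}(1/\eps)$.

\section{Formulation}

The phase and its measurements are
\[
dx=\eps\,dw,\qquad dy=e^{ix}\,dt+\eps\,d\nu,\qquad x(0)=0,
\]
where $w$, $\operatorname{Re}\nu$ and $\operatorname{Im}\nu$ are independent standard Brownian motions. Unequal noise amplitudes are reduced to this case by rescaling time. As in \cite{FS}, we pass to the Euler scheme with step $\Delta$. Put
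\[
u=\eps\sqrt\Delta,\qquad \Lambda=\Delta/\eps^2,\qquad \kappa=u\Lambda=\Delta^{3/2}/\eps .
\]
Then the model is
\begin{equation}\label{model}
x_{k+1}=x_k+u\zeta_k^0,\qquad z_k=e^{ix_k}+\Lambda^{-1/2}(\zeta_k'+i\zeta_k''),
\end{equation}
where $z_k$ is the increment of $y$ divided by $\Delta$. Here and below all variables denoted by $\zeta$ are independent standard Gaussians. Thus $u$ is the size of one increment of the phase, and $\Lambda$ is the signal to noise ratio of one sample. The likelihood of the phase $\xi$ is proportional to
\[
G_k(\xi)=\exp\{\Lambda\operatorname{Re}(z_ke^{-i\xi})\},
\]
and
\begin{equation}\label{slope}
\big|u(\log G_k)'(\xi)-\kappa\sin(x_k-\xi)\big|\le\kappa\,|z_k-e^{ix_k}| .
\end{equation}
So $\kappa$ measures the strength of selection over the distance $u$. An estimator $\hat x_k$ loses lock at the time
\[
\tau=\Delta\min\{k:\ |x_k-\hat x_k|\ge\pi\},
\]
and its MTLL is $E\tau$.

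\section{Tracking with particles}

The filter keeps particles $\xi_k^1,\dots,\xi_k^N$, all initially at $0$. In step $k$, each of $N$ children independently chooses a parent among them, with probabilities proportional to $G_k$. Child $j$ is placed at the position of its parent plus $u\zeta_k^j$, and becomes $\xi_{k+1}^j$. We write $\F_k$ for the history before step $k$. It contains $x_k$ and the $\xi_k^j$, but not $z_k$.

The estimate may be any causal function of the particles and the measurements with $\hat x_0=0$ and the following two properties. First, $|\hat x_k-\hat x_{k-1}|\le\pi$. Second, every arc shorter than $\pi$ that contains all the points $e^{i\xi_k^j}$ also contains $e^{i\hat x_k}$. The weighted circular mean and the heaviest particle, unwrapped in the usual way, are examples.

Put $L=\log N$. Throughout, $\eps\to0$, while $N$ and $\Delta$ depend on $\eps$, and
\begin{equation}\label{standing}
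N\to\infty,\qquad \eps^2L\to0 .
\end{equation}
We call the step {\em admissible} if
\begin{equation}\label{adm}
\Delta\le1,\qquad \frac{\Delta}{\eps^2\log(N/\eps)}\to\infty .
\end{equation}

\begin{theorem}[the best step]\label{best}
Assume (\ref{standing}), and let $C_*=2\int_0^\pi(6\sin t)^{1/3}dt$. For every admissible step,
\begin{equation}\label{law}
\log E\tau\le(C_*+o(1))\,\eps^{-4/3}L^{1/3}.
\end{equation}
Some admissible step gives $\log E\tau\ge c\,\eps^{-4/3}L^{1/3}$ for small $\eps$, with an absolute constant $c>0$. If $L\le\eps^{-b}$ for a fixed $b<1/2$, then equality holds in (\ref{law}) for the admissible step
\[
\Delta=\big(\eps\min\{1,\,L^{-1}\log(1/\eps)\}\big)^{2/3}.
\]
\end{theorem}

To describe a given step, define $v=v(s)>0$ for $s>0$ by
\begin{equation}\label{v}
\frac12\sum_{j\ge0}(v-js)_+^2=L,
\end{equation}
and put
\[
v_*=v(\kappa),\qquad S=\frac2u\int_0^\pi v(\kappa\sin t)\,dt .
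\]

\begin{theorem}[a given step]\label{given}
Assume (\ref{standing}) and (\ref{adm}). Then $\log E\tau\le(1+o(1))S$. Moreover, $\log E\tau\sim S$ in each of the following cases.
\begin{enumerate}
\item[(A)] $L\le\eps^{-b}$ for a fixed $b<1/2$, $v_*\to\infty$, and $v_*^2=o(\log(1/\eps))$.
\item[(B)] $\kappa/\sqrt L\to\infty$. This includes every fixed $\Delta\le1$, and here $S\sim2\pi\eps^{-1}\sqrt{2L/\Delta}$.
\end{enumerate}
\end{theorem}

The last condition in (A) cannot be dropped.

\begin{theorem}[saturation]\label{sat}
Let $\Delta=\eps^{2/3}$, $N\to\infty$ and $L\le\eps^{-1/3}$. Then
\[
\log E\tau\asymp\eps^{-4/3}\min\big\{L^{1/3},\ \sqrt{\log(1/\eps)}\big\}.
\]
\end{theorem}

We collect some elementary facts. Comparing the sum in (\ref{v}) with an integral gives
\begin{equation}\label{vb}
\max\Big\{\frac{v^2}2,\frac{v^3}{6s}\Big\}\le L\le\frac{v^2}2+\frac{v^3}{6s}.
\end{equation}
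Also $v(s)=\sqrt{2L}$ for $s\ge\sqrt{2L}$, and by homogeneity
\begin{equation}\label{hom}
t\,v(s)\le v(ts)\le v(s),\qquad 0<t\le1 .
\end{equation}
Hence $4v_*/u\le S\le2\pi v_*/u$. Since $\kappa^{1/3}/u=\eps^{-4/3}$, for admissible steps we have $v_*/u\ge c\sqrt L/\eps$ and
\begin{equation}\label{scales}
L+\log(1/\eps)=o(v_*/u),\qquad c\,\eps^3\le uv_*=o(1).
\end{equation}
The letters $c,C$ denote positive constants, which may depend on the fixed parameters $\alpha,\delta,b$. Constants implied in $O(\delta)$ are absolute. Rare events are disposed of by the Cauchy--Schwarz inequality and the bound
\begin{equation}\label{crude}
E\exp\Big\{t\max_{0\le j\le N}|\zeta_k^j|\Big\}\le2(N+1)e^{t^2/2}\le N^C\qquad\text{for }0\le t=O(\sqrt L).
\end{equation}

\section{The speed of the discrete cloud}

In this section the unit of length is $u$, and the weights are $e^{V_k}$ with general $C^1$ functions $V_k$. Let $\eta_k$ be the empirical probability measure of the particles, and let $R_k^-$ and $R_k^+$ be the leftmost and rightmost positions. Put
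\[
\hat\eta_k(f)=\eta_k(e^{V_k}f)/\eta_k(e^{V_k}),\qquad \mu_{k+1}=\hat\eta_k*\mathcal N(0,1).
\]
Given $\F_k$ and $V_k$, the new particles are independent with law $\mu_{k+1}$. The initial positions are arbitrary. We often use Chebyshev's association inequality: reweighting a probability measure on $\R$ by a nondecreasing function does not lower the mean of a nondecreasing function.

\subsection{An upper bound}

\begin{lemma}\label{up}
Let the $V_k$ be possibly random, with $V_k'\le s$, and let $v=v(s)$. For every bounded stopping time $\sigma$,
\[
ER_\sigma^+\le R_0^++vE\sigma+2L/v .
\]
\end{lemma}

\begin{proof}
For $p\ge0$ let $X(\mu,p)=\mu(\xi e^{p\xi})/\mu(e^{p\xi})$ and $X_k(p)=X(\eta_k,p)$. The function $X_k$ is nondecreasing and tends to $R_k^+$.

First we show that sampling lowers the tilted mean on average. If $\eta$ is the empirical measure of independent variables $\xi^1,\dots,\xi^N$ with law $\mu$, then
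\[
EX(\eta,p)=\mu(\xi e^{p\xi}g),\qquad g(\xi)=E\frac{N}{e^{p\xi}+\sum_{j\ge2}e^{p\xi^j}} .
\]
Here $\mu(e^{p\xi}g)=1$ and $g$ is nonincreasing, so $EX(\eta,p)\le X(\mu,p)$. Gaussian convolution adds $p$ to the tilted mean, and $e^{V_k(\xi)-s\xi}$ is nonincreasing. Therefore
\begin{equation}\label{tilt}
E[X_{k+1}(p)\mid\F_k]\le X_k(p+s)+p .
\end{equation}
Next, the rightmost particle has mass at least $1/N$, so
\begin{equation}\label{entropy}
\int_0^\infty p\,dX_k(p)=\lim_{p\to\infty}\big[pX_k(p)-\log\eta_k(e^{p\xi})\big]\le L .
\end{equation}
In particular, $R_k^+-X_k(p)\le L/p$.

Let $w(p)=\lceil p/s\rceil$ and $Z=\int_0^vw\ge v^2/(2s)$. We have $\int_{(p-s)_+}^pw=p$, and (\ref{v}) says that $\int_0^v(v-p)w(p)\,dp=L$. The first identity and (\ref{entropy}) give
\[
\int_0^vw(p)\big[X_{k+1}(p+s)-X_{k+1}(p)\big]dp\le L .
\]
Together with (\ref{tilt}), this shows that $M_k=Z^{-1}\int_0^vw(p)X_k(p+s)\,dp$ satisfies
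\[
E[M_{k+1}\mid\F_k]\le M_k+Z^{-1}\Big(L+\int_0^vp\,w(p)\,dp\Big)=M_k+v .
\]
Finally, $w(p)\le(p+s)/s$ gives $0\le R_k^+-M_k\le Lv/(sZ)\le2L/v$. The lemma follows by optional stopping.
\end{proof}

\subsection{A lower bound with exponential moments}

The converse has to hold outside events of probability smaller than any power of $N$. It must therefore allow single particles to make unusually large jumps. We use a touching argument, in the manner of comparison proofs for viscosity solutions.

\begin{lemma}\label{low}
For each $\alpha\in(0,1)$ there is $C$ with the following property. Let the $V_k$ be deterministic, with $V_k'\ge s$, and let $v=v(s)\ge C$ and $n=\lceil L\rceil$. Then
\[
E\exp\{-\lambda(R_n^--R_0^-)\}\le N^Ce^{-\lambda\alpha vn},\qquad 0\le\lambda\le2v .
\]
\end{lemma}

\begin{proof}
By (\ref{vb}), $L$ is large when $v$ is large. Put
\[
a=\alpha v,\quad \gamma=\frac{1-\alpha^2}{100},\quad q=\Big(\frac12-\gamma\Big)a^2,\quad m=\Big\lceil\frac{100L}{\gamma a^2}\Big\rceil\le n,\quad \beta=\frac{L^6}N .
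\]

{\em 1. Sampling errors.} Let $\Omega$ be the event that
\begin{equation}\label{samp}
|\eta_k(f)-\mu_k(f)|\le L^{-2}\mu_k(f)+\beta
\end{equation}
for $1\le k\le2n$ and all nondecreasing $f:\R\to[0,1]$. It suffices to check indicators of right half-lines. For the half-line $I$ with $\mu_k(I)=j/N$, Bernstein's inequality gives
\[
\Pr\{|N\eta_k(I)-j|>jL^{-2}+L^6/2\}\le2e^{-L^4/6}.
\]
Every other half-line lies between two consecutive ones of these. Hence $\Pr(\Omega^c)\le e^{-L^3}$. Parts 2--4 are deterministic statements on $\Omega$.

{\em 2. The cloud does not retreat.} Define its effective position $\rho_k$ by $e^{V_k(\rho_k)}=\eta_k(e^{V_k})$. With $t=\rho_k-1/s$ we have $\hat\eta_k([t,\infty))\ge1-e^{-1}$. Selection does not lower the mean of a nondecreasing $f$, and sampling lowers it by at most $2L^{-2}$. Comparison with a free Gaussian walk gives, for $k<j\le n$,
\[
\eta_j([t,\infty))\ge\tfrac12(1-e^{-1})-2nL^{-2}\ge e^{-2}.
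\]
So $V_j(\rho_j)\ge V_j(t)-2$, and
\begin{equation}\label{mono}
\rho_j\ge\rho_k-3/s,\qquad k\le j\le n .
\end{equation}

{\em 3. The touching argument.} Let $\ell_k=\rho_0-3/s+a(k-m)$, and define
\[
H_0=0,\qquad H_{k+1}=H_k+V_k(\rho_k)-V_k(\ell_k)+q .
\]
We claim that no $k_0\in[m,n]$ maximizes $H$ on $[k_0-m,k_0+m]$.

Suppose that $k_0$ does. Let $\varphi_k$ be the measure $e^{H_k-H_{k_0}}\eta_k$ in the coordinate $y=\xi-\ell_k$. Its mass is at most $1$ on this time interval, and equals $1$ at $k_0$. Put
\[
U_k(y)=V_k(\ell_k+y)-V_k(\ell_k)+q,\qquad Pf(y)=Ef(y-a+\zeta).
\]
Then $U_k(y)\ge q+sy$ for $y\ge0$, and $U_k(y)\le q+sy$ for $y\le0$. For $k_0-m\le k<k_0+m$, (\ref{samp}) gives
\begin{equation}\label{flow}
\tfrac12\varphi_k(e^{U_k}Pf)-\beta\le\varphi_{k+1}(f)\le2\varphi_k(e^{U_k}Pf)+\beta .
\end{equation}
For large $v$ we also have
\begin{equation}\label{tail}
\Pr\{\zeta\ge(1+\gamma)a\}\ge4e^{-a^2/2-2\gamma a^2}.
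\end{equation}

First we show that almost no mass lies ahead of $\ell_k$:
\begin{equation}\label{ahead}
\varphi_k([0,\infty))<N^{33\gamma}\beta,\qquad k_0-m\le k\le k_0 .
\end{equation}
Indeed, by (\ref{flow}) and (\ref{tail}), the numbers $A_j=\varphi_{k+j}([j\gamma a,\infty))$ satisfy
\[
A_{j+1}\ge2A_je^{\gamma a(sj-3a)}-\beta,\qquad 0\le j<m .
\]
Let $g_j=\gamma a\sum_{0\le i<j}(si-3a)$. By (\ref{vb}), $g_j\ge-\gamma(3a^2+9a^3/(2s))\ge-33\gamma L$. If (\ref{ahead}) fails, induction gives $A_j\ge A_0e^{g_j}\ge\beta$ for $j\le m$. But $s\ge a^3/(6L)$ implies $s(m-1)\ge12a$, so $g_m\ge3\gamma a^2m\ge300L$. Then $A_m>1$, which is impossible.

Next we show that the mass behind $\ell_k$ cannot grow to $1$. Let $\chi=1_{[0,\infty)}$ and $f_p(y)=\min\{1,e^{py}\}$. Always $Pf_p(y)\le e^{py+p^2/2-pa}$. The ratio
\[
\frac{Pf_p(y)}{P\chi(y)}=1+\frac{\int_{-\infty}^0f_p(t)e^{t(y-a)-t^2/2}dt}{\int_0^\infty e^{t(y-a)-t^2/2}dt}
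\]
decreases in $y$. Evaluating it at $0$ and using (\ref{tail}), we get
\[
Pf_p(y)\le\tfrac14N^{4\gamma}e^{(a-p)^2/2}P\chi(y),\qquad y\ge0 .
\]
For $k_0-m\le k<k_0$, (\ref{flow}) and (\ref{ahead}) give $\varphi_k(e^{U_k}P\chi)\le4N^{33\gamma}\beta$. Split the upper bound in (\ref{flow}) at $y=0$. Since $e^{-\gamma a^2/2}\le1/2$, the result is
\[
\varphi_{k+1}(f_p)\le e^{(a-p)^2/2}\Big[e^{-\gamma a^2/2}\varphi_k(f_{p+s})+3N^{37\gamma}\beta\Big].
\]
Iterate this $m$ times backward from $k_0$, with $p_j=\min\{js,a\}$, using $f_{p_j+s}\le f_{p_{j+1}}$. By (\ref{v}), $\frac12\sum_j(a-js)_+^2\le\alpha^2L$. We obtain
\[
1=\varphi_{k_0}(f_0)\le N^{1-100\gamma}\big(N^{-50}+6N^{37\gamma}\beta\big),
\]
which is false for large $N$. The claim is proved.

{\em 4. The cloud advances.} By (\ref{mono}), $H$ increases strictly on $[0,m]$. By the claim, every strict record time of $H$ in $[m,n]$ is followed by another within $m$ steps. At a record time $j+1$ we have $\rho_j>\ell_j-q/s$. Now $am\le CL/v$ and $v^2/s\le6L/v$. Using (\ref{mono}) between records, we find a constant $C_1$ such that on $\Omega$
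\begin{equation}\label{adv}
\rho_k\ge d_k+5v^2/s\quad(0\le k\le n),\qquad\text{where}\quad d_k=R_0^-+ak-C_1L/v .
\end{equation}

{\em 5. The last particle.} Let $B_k=\eta_k(e^{-\lambda(\xi-d_k)})$, so that $B_0\le1$. If the inequality in (\ref{adv}) holds at time $k$, selection multiplies the mass to the left of $d_k$ by at most $e^{-5v^2}$. On this $\F_k$-measurable event,
\[
E[B_{k+1}\mid\F_k]\le e^{\lambda^2/2+\lambda a}(e^{-5v^2}B_k+1)\le\tfrac12B_k+N^8 .
\]
Killing the process when (\ref{adv}) first fails, we get $E[B_n;\Omega]\le2N^8$. Since $e^{-\lambda(R_n^--d_n)}\le NB_n$, this gives the required bound on $\Omega$. Finally, $R_0^--R_n^-\le\sum_{k<n}\max_j|\zeta_k^j|$. By (\ref{crude}), the event $\Omega^c$ contributes at most $e^{CL^2-L^3/2}\le e^{-\lambda an}$.
\end{proof}

\section{Asymptotic evaluation of the MTLL}

We return to the filter, with an admissible step. Fix a small $\delta>0$, put $\theta=\delta^3/20$, and let $\psi_k=\arg z_k$. Call step $k$ {\em regular} if
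\begin{itemize}
\item $|z_k-e^{ix_k}|\le\theta$, so that $\psi_k$ is within $2\theta$ of $x_k$;
\item the circular distance of each chosen parent from $\psi_k$ exceeds that of the nearest particle by at most $\theta$;
\item $u|\zeta_k^j|\le\theta$ for $0\le j\le N$.
\end{itemize}
Since $u^{-2}\ge\Lambda$, the conditional probability of an irregular step is at most
\begin{equation}\label{irr}
e^{-\Lambda\theta^2/2}+N^2e^{-\Lambda(1-\theta)(1-\cos\theta)}+2(N+1)e^{-\theta^2/(2u^2)}\le e^{-c\Lambda}.
\end{equation}
By (\ref{adm}), this is smaller than any power of $\eps/N$. Let $r_k$ be the least circular distance from $x_k$ to a particle. After a regular step,
\begin{equation}\label{level}
\text{all circular distances from $x_{k+1}$ to the particles lie in }[r_k-2\theta,\,r_k+7\theta].
\end{equation}

For two particles $\xi,\xi'$, the variable $\Gamma=\log(G_k(\xi)/G_k(\xi'))$ is Gaussian given $\F_k$, with variance $\Lambda|e^{i\xi}-e^{i\xi'}|^2$. If $\xi$ and $\xi'$ are the heaviest members of two groups of particles, then
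\begin{equation}\label{tie}
\Pr\{\text{both groups have children}\mid\F_k,z_k\}\le N^2e^{-|\Gamma|}.
\end{equation}
The {\em error} of a particle is $x_k-\xi_k^j$. The {\em cost} of an event is minus the logarithm of its conditional probability given the past.

\subsection{The signal outruns the cloud}\label{outrun}

We prove that $\log E\tau\le(1+o(1))S$. Here we may shift particles by multiples of $2\pi$ and reflect the phase. Call a configuration {\em tight} if the circular distances from the signal to the particles differ by at most $9\theta$, and one of the following holds for the errors and their minimum $e_k$.
\begin{itemize}
\item Type I: $e_k\in[2\delta,\pi-2\delta]$, and all errors lie in $[e_k,e_k+9\theta]$.
\item Type II: all errors are within $3\delta$ of $e_*$, where $e_*=0$ or $e_*=\pi$.
\end{itemize}

{\em Any configuration becomes tight in one step with probability at least $1/(2N)$.} If $r_k\notin[\frac52\delta,\pi-\frac52\delta]$, a regular step gives type II, by (\ref{level}). Otherwise let $\xi,\xi'$ be the nearest particles in the two half circles on either side of $x_k$. If one of them is absent, or farther than $r_k+5\theta$, a regular step selects one side only and gives type I. In the remaining case $\Gamma$ has variance at least $c\Lambda$, so
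\[
\Pr\{|\Gamma|\ge3L\mid\F_k\}\ge ce^{-CL^2/\Lambda}\ge1/N .
\]
When $|z_k-e^{ix_k}|\le\theta$, the particles $\xi,\xi'$ are the heaviest on their sides. The assertion now follows from (\ref{tie}) and (\ref{irr}).

{\em One stage.} Start from a tight configuration, and call the present time $0$. Choose
\[
(w,w',s)=\begin{cases}(\delta^2,\ \delta^2+\delta^3,\ \kappa(\sin e_0+2\delta))&\text{for type I},\\(5\delta,\ 13\delta,\ \kappa)&\text{for type II}.\end{cases}
\]
If both types apply, use type I. Let $\sigma$ be the first time at which $e_k-e_0\notin(-\delta,w)$, or the preceding step was irregular, or $k=n_*:=\lceil\eps^{-4}\rceil$. The stage {\em succeeds} if all its steps are regular and $e_\sigma-e_0\ge w$.

In a regular step the error of a child is within $2\theta$ of that of its parent. Induction with (\ref{level}) shows that before $\sigma$ the errors lie in $[e_k,e_k+9\theta]$ for type I, and within $9\delta$ of $e_*$ for type II. Consequently $e_\sigma-e_0\le w'$ if all steps are regular. Also, by (\ref{slope}), $u(\log G_k)'\le s$ on the convex hull of the cloud whenever $k<\sigma$ and $|z_k-e^{ix_k}|\le\theta$. We may therefore replace this derivative by its minimum with $s$ without changing the probability of success. Lemma \ref{up} then applies, with $v=v(s)\asymp v_*$.

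Let $Q$ be the law under which $\zeta_k^0$ has mean $2v$ for $k<\sigma$. As $uv\to0$, a bound of the form (\ref{irr}) still holds. Irregular steps thus contribute $o(1)$ to probabilities and, by the Cauchy--Schwarz inequality, to $E_Q|e_\sigma-e_0|$. Lemma \ref{up} and (\ref{scales}) give
\[
uvE_Q\sigma-o(1)\le E_Q(e_\sigma-e_0)\le w'+o(1).
\]
In particular $Q\{\sigma=n_*\}\to0$. With $p=Q\{\text{success}\}$, the first inequality now gives $pw'-(1-p)\delta\ge-o(1)$. That is, $1/p\le1+w'/\delta+o(1)$.

The relative entropy of $Q$ with respect to the original law is $2v^2E_Q\sigma$. By the entropy inequality,
\[
-\log\Pr\{\text{success}\}\le\frac{2v^2E_Q\sigma+\log2}{p}\le\Big(1+\frac{w'}\delta+o(1)\Big)\frac{2vw'}u .
\]
So a stage of type II costs $O(\delta)v_*/u$, and a stage of type I costs at most $(1+3\delta)2v(s)\delta^2/u$.

{\em A run of stages.} Success from type II with $e_*=0$ leads to type I. Success from type I raises $e_k$ by at least $\delta^2$, and leads to type I or to type II with $e_*=\pi$. Success from the latter puts all errors in $[\pi+2\delta,\pi+10\delta]$. The whole run costs at most
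\begin{equation}\label{run}
(1+3\delta)\frac2u\int_0^\pi v\big(\kappa(\sin t+3\delta)\big)\,dt+O(\delta)\frac{v_*}u .
\end{equation}
After reflection, the final configuration is of type I, with errors in $[\pi-10\delta,\pi-2\delta]$. A second run from there costs only $O(\delta)v_*/u$. It carries the entire cloud across the point opposite to the signal, and keeps it within $12\delta$ of that point. By the two properties of the estimator, $x_k-\hat x_k$ then crosses an odd multiple of $\pi$, so lock has been lost.

Thus, from every state, lock is lost within $Cn_*$ steps at a cost bounded by (\ref{run}) plus $\log(2N)$. By (\ref{hom}), the ratio of (\ref{run}) to $S$ tends to $1$ as $\delta\to0$, uniformly in the other parameters. Repeating the attempt and using (\ref{scales}), we obtain $\log E\tau\le(1+o(1))S$.

\subsection{Holding lock when ties are rare}\label{hold}

In this subsection and the next, positions are real numbers inherited from the parents. Suppose that so far no increment $u\zeta_k^j$ has exceeded $\theta$ in absolute value, and that at each time the signal and the cloud fit in an interval of length $\pi-\delta$. By induction, $\hat x_k$ then lies in the convex hull of the cloud, so lock holds. A larger increment has probability at most $e^{-8v_*/u}$ per step, by (\ref{scales}). This is negligible in the bounds below.

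For later use we prove slightly more than case (A). Let $L\le\eps^{-b}$ with $b<1/2$. Let $\kappa_0\le\kappa$ be such that
\begin{equation}\label{v0}
v_0:=v(\kappa_0)\to\infty,\qquad v_0^2\le c_0\log(1/\eps),
\end{equation}
where $c_0=c_0(\delta,b)$ is small. Then $\kappa L\ge1$, that is, $\Delta\ge(\eps/L)^{2/3}$. Hence
\begin{equation}\label{small}
L/\sqrt\Lambda\le(\eps L^2)^{2/3}\le\eps^{(2-4b)/3},\qquad uL^2\to0 .
\end{equation}
Let $D_k$ be the diameter of the cloud and $\bar e_k$ its largest absolute error. Let $\sigma$ be the first time at which $D_k>2\delta$ or $\bar e_k>\pi-13\delta$.

{\em The cloud does not split.} Let $A$ and $B$ be the sets of particles in the left and right closed halves of its convex hull. With $\lambda=8v_0/\delta$, put
\[
W_k=\Big(\frac1{|A|}\sum_{\xi\in A}e^{-\lambda\xi/u}\Big)\Big(\frac1{|B|}\sum_{\xi\in B}e^{\lambda\xi/u}\Big).
\]
Then $N^{-2}e^{\lambda D_k/u}\le W_k\le e^{\lambda D_k/u}$. If $D_k\le\delta$, (\ref{crude}) gives $E[W_{k+1}\mid\F_k]\le N^Ce^{\lambda\delta/u}$. We show that $E[W_{k+1}\mid\F_k]=o(W_k)$ if $k<\sigma$ and $D=D_k>\delta$.

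Irregular steps contribute at most $N^Ce^{-c\Lambda}W_k$. The event $D_{k+1}\le0.9D$ contributes at most $N^2e^{-0.1\lambda\delta/u}W_k$. Both are $o(W_k)$.

There remains a regular step with $D_{k+1}>0.9D$. Two parents are then more than $0.9D-2\theta$ apart, and their distances from $\psi_k$ are within $\theta$ of the minimum. So the following event $J$, which depends only on $\F_k$ and $z_k$, occurs: $|z_k-e^{ix_k}|\le\theta$, there are particles on both sides of $\psi_k$, and none is within $0.4D$ of it. On $J$ the groups $A$ and $B$ lie within $0.2D$ of the two ends of the hull. The weight $G_k$ increases on $A$ and decreases on $B$. Moreover, in the step considered both groups have children, and these children form the two new groups.

The particles $\max A$ and $\min B$ are $\F_k$-measurable, and they are at least $0.8\delta$ apart if $J$ is possible. The density of their $\Gamma$ is then at most $C/\sqrt\Lambda$. By (\ref{tie}),
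\[
\Pr\{J,\text{ both groups have children}\mid\F_k\}\le CL/\sqrt\Lambda .
\]
Now condition on $z_k$ and on the set of children that descend from $A$, and drop the requirement of regularity. The two sets of children are independent. By the association inequality, the expectation of each of their averages is at most $e^{\lambda^2/2}$ times the corresponding factor of $W_k$. The remaining contribution is therefore at most $Ce^{\lambda^2}L\Lambda^{-1/2}W_k$. This is $o(W_k)$ by (\ref{v0}) and (\ref{small}), if $c_0$ is small.

It follows that $EW_{K\wedge\sigma}\le1+KN^Ce^{\lambda\delta/u}$, and so
\begin{equation}\label{split}
\Pr\{\sigma\le K,\ D_\sigma>2\delta\}\le(K+1)N^Ce^{-8v_0/u}.
\end{equation}

{\em The cloud follows the signal.} Fix $\alpha\in(0,1)$. Let $\Psi(0)=0$ and
\[
\Psi'(t)=2\alpha^2v\big(\kappa_0(\sin t-7\delta)\big)\qquad\text{on }[10\delta,\pi-10\delta],
\]
with $\Psi'=0$ elsewhere. Put $Y_k=e^{\Psi(\bar e_k)/u}$. Consider a block of $n=\lceil L\rceil$ steps that starts before $\sigma$, and call its starting time $0$. As $0\le\Psi'\le2v_0$ and $\bar e_{k+1}\le\bar e_k+2u\max_j|\zeta_k^j|$, (\ref{crude}) gives
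\begin{equation}\label{block}
E\max_{k\le n}Y_k^2\le e^{CL^2}Y_0^2 .
\end{equation}
Call the block {\em quiet} if $|z_k-e^{ix_k}|\le\theta$ and $u|\zeta_k^j|\le\theta/n$ throughout. The complement has probability at most
\[
ne^{-c\Lambda}+2(N+1)ne^{-c/(un)^2}.
\]
By (\ref{small}), this is smaller than $e^{-C'L^2}$ for every fixed $C'$. So the complement contributes $o(Y_0)$ to $EY_n$.

Suppose that $\bar e_0\ge13\delta$. The cloud lies on one side of the signal, say the left. In a quiet block all errors stay within $3\delta$ of $\bar e_0$. By (\ref{slope}), on the hull of the cloud
\[
u(\log G_k)'\ge s:=\kappa_0(\sin\bar e_0-4\delta).
\]
Replace this derivative everywhere by its maximum with $s$. The modified filter can be coupled to agree with the true one on quiet blocks. Lemma \ref{low} applies to it conditionally on the signal and the measurements.

Let $\lambda_\pm$ be the extreme values of $\Psi'$ on $[\bar e_0-3\delta,\bar e_0+3\delta]$. Then $cv_0\le\lambda_\pm\le2\alpha^2v(s)$. Let $uR_k^-$ be the leftmost position in the modified filter. On a quiet block,
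\[
\frac{Y_n}{Y_0}\le\sum_\pm\exp\Big\{\lambda_\pm\Big(\sum_{k<n}\zeta_k^0-(R_n^--R_0^-)\Big)\Big\}.
\]
The expectation of the right side is at most
\[
N^C\sum_\pm\exp\{n\lambda_\pm(\lambda_\pm/2-\alpha v(s))\}\le2N^Ce^{-cv_0^2L}\to0 .
\]
For $\bar e_0<13\delta$ we use (\ref{block}) instead. In all cases $EY_n\le Y_0/2+\bar Y$, where $\bar Y=e^{CL^2+6\delta v_0/u}$.

In the original time, this gives $E[Y_{jn};\sigma>jn]\le2\bar Y$ for every $j$. By (\ref{block}) and Markov's inequality in each block,
\begin{equation}\label{escape}
\Pr\{\sigma\le K,\ \bar e_\sigma>\pi-13\delta\}\le(K+1)e^{CL^2}\bar Ye^{-\Psi(\pi-13\delta)/u}.
\end{equation}
A bound $\Pr\{\sigma\le K\}\le(K+1)p$ for all $K$, with $p$ small, implies $E\sigma\ge c/p$. Also $\Psi\le2\pi v_0$ and $L^2+|\log\Delta|=o(1/u)$. Hence (\ref{split}) and (\ref{escape}) give, for small $\eps$,
\begin{equation}\label{lowA}
\log E\tau\ge\frac{2\alpha^2}u\int_{10\delta}^{\pi-13\delta}v\big(\kappa_0(\sin t-7\delta)\big)\,dt-\frac{7\delta v_0}u .
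\end{equation}
In case (A) we may take $\kappa_0=\kappa$ for every $\delta$. Letting $\delta\to0$ and $\alpha\to1$, and using (\ref{hom}), we get $\log E\tau\ge(1-o(1))S$.

\subsection{Holding lock under strong selection}

Next, we show that for each $\alpha\in(0,1)$ and small $\delta$ there is $K_0$ such that, for small $\eps$,
\begin{equation}\label{lowB}
\kappa\ge K_0\sqrt L\quad\Longrightarrow\quad\log E\tau\ge2\alpha(\pi-13\delta)\sqrt{2L}/u .
\end{equation}
No further restriction on $N$ is needed, and the cloud is allowed to split.

We now observe the filter just after the parents are chosen. Let $F_k$ be the length of the smallest interval containing $[x_k-\delta,x_k+\delta]$ and the parents chosen in step $k$. Put $\lambda=2\alpha\sqrt{2L}$ and $Y_k=e^{\lambda F_k/u}$. Let $E_k$ denote conditional expectation at this moment. By (\ref{crude}), $E_kY_{k+1}^2\le N^CY_k^2$. We claim that $E_kY_{k+1}\le Y_k$ when $10\delta\le F_k\le\pi-2\delta$.

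A failure of regularity in the increments of step $k$, or in the measurement or selection of step $k+1$, contributes $o(Y_k)$. Assume there is none. If some parent is within $3\delta$ of $x_k$, then $F_{k+1}\le8\delta$, and the claim follows.

Otherwise all parents are at distances between $3\delta$ and $\pi-3\delta$ from $x_k$. The children of the left parents lie to the left of $x_{k+1}-\delta$, and on their convex hull $u(\log G_{k+1})'\ge s:=\kappa\delta$. The right side is symmetric. Let $uT$ be the largest distance from a new parent to the innermost child on its side. Given positions and a measurement as above,
\[
\Pr\{T>t\}\le N^2e^{-st},\qquad\text{so}\qquad Ee^{2\lambda T}\le2N^{4\lambda/s}\quad\text{if }s\ge4\lambda .
\]
Let $M^-$ be the maximum of $\zeta_k^j$ over the children of the left parents. Let $M^+$ be the maximum of $-\zeta_k^j$ over the children of the right parents. If one side has no parents, put $M^-=\zeta_k^0$ or $M^+=-\zeta_k^0$ for that side. The ends of the interval move inward by at least $u(M^\pm-T)$. Thus
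\[
F_{k+1}-F_k\le u(2T-M^--M^+).
\]
The variables $M^\pm$ are conditionally independent, and each satisfies $E_ke^{-\lambda M^\pm}\le e^{\lambda^2/2}$. One of them, $M$, is a maximum of at least $N/2$ Gaussians. With $\alpha'=(1+\alpha)/2$ we have $\Pr\{M\le\alpha'\sqrt{2L}\}\le e^{-N^c}$, and hence $E_ke^{-\lambda M}\le2e^{-\lambda\alpha'\sqrt{2L}}$. Altogether,
\[
E_kY_{k+1}/Y_k\le4\exp\big\{\lambda\big[(\alpha-\alpha')\sqrt{2L}+4L/s\big]\big\}+o(1).
\]
This tends to $0$ if $K_0$ is large, which proves the claim.

For $F_k<10\delta$ we have $E_kY_{k+1}\le N^Ce^{10\delta\lambda/u}$. As before, the probability that $F_k$ exceeds $\pi-2\delta$ within $K$ steps is at most $(K+1)N^Ce^{-\lambda(\pi-12\delta)/u}$. The observation at the start of Section \ref{hold} now gives (\ref{lowB}). This settles case (B) and completes the proof of Theorem \ref{given}.

\subsection{Loss of lock by splitting}

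We prove Theorem \ref{sat}. Here $\kappa=1$, $\Lambda=1/u=\eps^{-4/3}$ and $L\le\Lambda^{1/4}$. For the lower bound, use (\ref{lowA}) with $\alpha=1/2$, a small fixed $\delta$, and $\kappa_0\le1$ chosen so that $v_0^2=\min\{v_*^2,c_0\log(1/\eps)\}$. The upper bound $C\Lambda L^{1/3}$ is contained in Theorem \ref{given}.

Put $\lambda=\sqrt{\log\Lambda}$. It remains to lose lock from an arbitrary state, within $C\Lambda$ steps and at cost $C\lambda\Lambda$. We let two groups of particles take turns at being reduced to a single particle, which is cheap to move.

Prescribing an increment of size at most $tu$, to accuracy $u$, costs at most $C(1+t^2)$. Prescribing $z_k=\omega$ to accuracy $u$ costs at most $C(\lambda^2+\Lambda|\omega-e^{ix_k}|^2)$, and determines $\log G_k$ to within $1$. All prescriptions below have this accuracy.

{\em 1. Bringing a particle to the signal.} Prescribe zero increments of the signal, and $z_k=e^{ix_k}$. The nearest particle has normalized weight at least $e^{-2}/N$, so it has a child with probability at least $c$. Move this child toward the signal by $\lambda u$, or by the remaining distance. After at most $C\Lambda/\lambda$ steps, each of cost $C\lambda^2$, a particle is within $2u$ of the signal modulo $2\pi$.

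{\em 2. Reducing the cloud to one family.} Continue to hold the signal, and prescribe $z_k=e^{ix_k}$ once more. With probability at least $1/2$, all parents are within $C\sqrt{L/\Lambda}$ of the signal. Move one child of the rightmost parent by $10Lu$, and require all other increments to be at most $Lu$ in absolute value. In the next step prescribe $z_k=ie^{ix_k}$. The advanced particle outweighs each other particle by a factor of at least $N^3$. So it is the parent of all children with probability at least $1/2$. These requirements cost at most $C\Lambda$. Take the position of this particle as the origin $p_0=0$, and call this step $0$.

{\em 3. Alternating bottlenecks.} Move the signal to the origin in $\lceil\sqrt\Lambda\rceil$ equal increments, and hold it there. This costs at most $CL\sqrt\Lambda$, plus a constant per step. Let $t_k=\Lambda^{-1/2}+(k-1)\lambda u$. At each time $k\ge1$ we arrange the following configuration. One particle $p_k$ is within $u$ of $(-1)^kt_k$. The other $N-1$ particles, the {\em crowd}, are at $p_{k-1}+u\zeta_{k-1}^j$, and the average of $e^{3|\zeta_{k-1}^j|}$ over them is at most $2Ee^{3|\zeta|}$. By Markov's inequality, the last requirement has probability at least $1/2$. Placing $p_1$ costs at most $C\Lambda$.

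To pass from $k$ to $k+1$, prescribe $z_k=\omega_k$, where $\omega_k$ is the point nearest to $1$ on the line
\[
\Lambda\operatorname{Re}\big(\omega(e^{-ip_k}-e^{-ip_{k-1}})\big)=2L .
\]
For $t_k\le3.1$ we have $|e^{ip_k}-e^{ip_{k-1}}|\ge ct_k$, and therefore
\[
|\omega_k-1|\le\frac{CL}{\Lambda t_k}+\Big|\sin\frac{p_k+p_{k-1}}2\Big|\le\frac{CL}{\Lambda t_k}+C\lambda u .
\]
In particular $u|(\log G_k)'|\le2$. The total weight of the crowd is thus of order $NG_k(p_{k-1})$. So is the weight of its members with $|\zeta_{k-1}^j|\le C$, which form at least half of it. The weight of $p_k$ is of order $N^2G_k(p_{k-1})$.

Hence, with probability at least $c$, exactly one child descends from the crowd, and its parent is within $Cu$ of $p_{k-1}$. Move that child to $(-1)^{k+1}t_{k+1}$. This costs at most $C\lambda^2$, or $C\Lambda$ when $k=1$. The other children form the new crowd.

Continue until $t_k$ has exceeded $3$ for two steps. This takes at most $C\Lambda/\lambda$ steps, and the total cost is at most
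\[
C\lambda\Lambda+CL\sqrt\Lambda+C\sum_k\frac{L^2}{\Lambda t_k^2}\le C\lambda\Lambda+CL^2\sqrt\Lambda\le C\lambda\Lambda .
\]

{\em 4. The slip.} The signal is now at $o(1)$, and the two groups are at $\pm3+o(1)$. They lie in a short arc around $\pi$. If lock still holds, the last value of $\hat x-x$ is within $0.15$ of $\pi$ or of $-\pi$; say of $\pi$. Prescribe $z_k=e^{-3i}$. At cost $C\Lambda$, only the group near $-3$ has children and all increments are $o(1)$. Then $\hat x-x=2\pi-3+o(1)>\pi$, and lock is lost. Theorem \ref{sat} follows.

\subsection{The optimal step}

Finally, we prove Theorem \ref{best}. By (\ref{vb}), $v(s)\le(6sL)^{1/3}$. Hence
\[
S\le\frac{2(\kappa L)^{1/3}}u\int_0^\pi(6\sin t)^{1/3}dt=C_*\eps^{-4/3}L^{1/3},
\]
and (\ref{law}) follows from Section \ref{outrun}.

Fix $\alpha=1/2$ and a small $\delta$ in (\ref{lowB}), and take $\Delta=(K_0^2\eps^2L)^{1/3}$. This step is admissible by (\ref{standing}). It has $\kappa=K_0\sqrt L$ and $\sqrt L/u=K_0^{-1/3}\eps^{-4/3}L^{1/3}$, which gives the lower bound of the right order.

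Now let $L\le\eps^{-b}$, and take the step stated in the theorem. It is admissible, because $\Lambda\ge\eps^{-4/3}L^{-2/3}\ge\eps^{-1}$. It has $\kappa L=\min\{L,\log(1/\eps)\}$, so case (A) holds and $v_*^2=o(L)$. By (\ref{vb}), $v(s)\sim(6sL)^{1/3}$ uniformly for $0<s\le\kappa$. We conclude that
\[
\log E\tau\sim S\sim C_*\,\eps^{-4/3}(\log N)^{1/3}.
\]

\section{Discussion}

Our main result is that, with the best admissible step and $1\ll\log N\ll\eps^{-2}$, the bootstrap filter holds a Brownian phase for a mean time whose logarithm is of order
\[
\eps^{-4/3}(\log N)^{1/3}=(\eps^2\log N)^{1/3}\,\eps^{-2}.
\]
This is a vanishing fraction of the exponent $2\eps^{-2}$ of the PLL. In the range where the constant is known, doubling the optimal exponent requires raising the number of particles to the eighth power.

Fischler and Schuss \cite{FS} attributed the weakness of finite-dimensional approximations to their failure to follow large deviations. For the bootstrap filter we can name the deviation. In cases (A) and (B), the exponent is accounted for by a signal that drifts away at twice the speed of the cloud, while the measurement noise stays typical. The PLL corrects an error of order one at a speed of order one, and so it is unaffected by such a slow drift. Theorem \ref{sat} exhibits a second mechanism, in which the measurement noise keeps two groups of particles nearly tied while they are drawn apart.

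The theorems concern the sampled model (\ref{model}), propagation by the prior dynamics, and multinomial resampling at every step. They do not cover steps of order $\eps^2\log(N/\eps)$ or smaller, adaptive resampling, or proposals that use the measurements. When $\log N$ is of order $\eps^{-1/2}$ or larger, we have found the order of the optimal exponent but not its constant. Lemmas \ref{up} and \ref{low} use only bounds on the slope of the log-likelihood, so they are available for other measurement functions of a scalar signal.

\end{document}
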